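# The Limit Distribution of Outcome Points Generated by Reverse Polyblock Cuts for Convex Multiobjective Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy, Kim, and Thien generate outcome points of a convex program with $p$ objectives by joining the vertices of a reverse polyblock to a fixed reference point and cutting every vertex in every round. We ask how these points are distributed. With the standard vertex formula, and with repetitions counted, their empirical distribution always converges. For $p=2$ the limit is singular for every problem. For $p\ge3$ there is a sharp threshold. On the part of the front that is $C^2$ with positive normal, the limit is absolutely continuous where $\prod_j(1-q_j)>p^{-p/(p-1)}$ and singular elsewhere, $q$ being a rescaled normal vector. No genericity assumption is needed, and both behaviors can occur on one facet of a linear problem.

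## 1. Introduction

Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $f_1,\dots,f_p$, $p\ge2$, be convex functions on that space. Consider the problem

$$\operatorname{Min} f(x)\quad\text{s.t. }x\in X.\tag{VP$_X$}$$

Put $G^0=f(X)+\mathbb R^p_+$, and assume that the ideal point $y^m=(\min_Xf_j)_j$ is not in $G^0$. Fix $y^M\in\operatorname{int}G^0$ and let $G=G^0\cap(y^M-\mathbb R^p_+)$. We write $y\ll y'$ for strict inequality in every coordinate. The weakly efficient set $G_{WE}$ consists of the $y\in G$ for which no $y'\in G$ satisfies $y'\ll y$. Null sets, singularity, and absolute continuity refer to its $(p-1)$-dimensional surface measure.

Algorithm 1 of Thuy, Kim, and Thien [1] starts from the vertex $y^m$. In each round, for every current vertex $v$, it outputs the first point $w$ of $G$ on the segment from $v$ to $y^M$. It then replaces $v$ by the vertices of the reverse polyblock cut [2, 3],

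$$v^i=v+(w_i-v_i)e^i,\qquad i=1,\dots,p.\tag{1.1}$$

No vertex is discarded, and we count repeated points with multiplicity.

The formula printed in [1, (2.18)] is $v^i=w-(w_i-v_i)e^i$. For $p=2$ it gives the same vertices as (1.1). For $p\ge3$ it loses the enclosure of $G$ asserted in [1, Proposition 2.6]: if $f(X)=\operatorname{conv}\{e^1,\dots,e^p\}$ and $y^M=(2,\dots,2)$, the first cut removes $e^1$. We therefore use (1.1), and treat the printed formula in Remark 2.5.

Box methods for representing a front, and iteration bounds for polyblock methods, have been studied before (see, e.g., [4, 5]). Hypervolume-optimal point sets on smooth biobjective fronts are known to have a limiting density [6]. It does not seem to have been asked whether the points of Algorithm 1 have one.

Call $y\in G_{WE}$ *smooth* if $y\ll y^M$ and $G$ has a unique supporting hyperplane at $y$. If $\mathbf n\ge0$ is its normal, define the *weights*

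$$q_j(y)=\frac{\mathbf n_j\,(y^M_j-y_j)}{\langle \mathbf n,y^M-y\rangle}.$$

Let $G_+$ be the set of smooth points satisfying

$$\prod_{j=1}^p\bigl(1-q_j(y)\bigr)>p^{-p/(p-1)}.\tag{1.2}$$

A smooth point is *regular* if $\mathbf n\gg0$ and $G_{WE}$ is a $C^2$ hypersurface near it. We prove two results.

(i) The empirical distribution of the output converges to a measure $\mu$ whose support contains every regular point. Outside $G_+$, the measure $\mu$ is singular. In particular, it is singular whenever $p=2$ (Theorems 2.3 and 2.4).

(ii) On the set of regular points of $G_+$, the measure $\mu$ is absolutely continuous (Theorem 3.7).

The second result is the main one. At small scales the algorithm resembles an overlapping self-similar system with ratios $1-q_j$. Absolute continuity for such systems is usually proved only for almost every parameter. Here the early cuts randomize the parameter seen by the later cuts, and this gives a result for every problem.

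Section 2 proves (i). Section 3 proves (ii) and gives examples. Section 4 compares the results with the closest earlier work.

## 2. The Limit Distribution and Its Singular Part

### 2.1. Theoretical Basis

Throughout, $d=p-1$, $\mathbf 1=(1,\dots,1)$, $r_i=1-q_i$, and

$$\Delta_a=\Bigl\{q\in\mathbb R^p:\ \sum q_j=1,\ q_j\ge a\ \text{for all }j\Bigr\}.$$

The letters $C,c$ denote positive constants that may change.

The set $y^M-G$ is a compact convex neighborhood of $0$ in $\mathbb R^p_+$, and it contains the box $[0,u]$ whenever it contains $u$. Its gauge $N$ is continuous, convex, and nondecreasing, and $G_{WE}$ is given by $N(y^M-y)=1$.

If $u=y^M-v$, then $y^M-w=u/N(u)$, and (1.1) divides $u_i$ by $N(u)$. The resulting vector is at least $u/N(u)$, so $N\ge1$ at every vertex.

We use the coordinates $z=\log u$ and the function $F(z)=\log N(e^z)$. This function is nondecreasing, satisfies $F(z+s\mathbf 1)=F(z)+s$, and is convex by the arithmetic–geometric mean inequality. The points $y\ll y^M$ of $G_{WE}$ correspond to $\Gamma=\{F=0\}$, and $q=\nabla F$ at smooth points. A branch of the algorithm is described by a word $i_1i_2\cdots$ over $\{1,\dots,p\}$:

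$$z_{n+1}=z_n-t_ne^{i_{n+1}},\qquad t_n=F(z_n)\ge0.\tag{2.1}$$

Probabilities refer to independent uniform letters.

**Proposition 2.1.** *If $z,z'\in\Gamma$ are smooth with weights $q,q'$, and $s=z'-z$, then*

$$\sum_j q_js_j^2\le\sum_j(q_j-q_j')(e^{-s_j}-1).\tag{2.2}$$

*Proof.* The supporting inequalities for $N$ give $\sum q_j(e^{s_j}-1)\le0$ and $\sum q_j'(e^{-s_j}-1)\le0$. Add them and use $e^s+e^{-s}-2\ge s^2$. □

We next describe the local model. Let $b_1,\dots,b_d$ be the unit vectors of $\mathbb R^d$, let $b_p=0$, and let $D=\operatorname{conv}\{b_1,\dots,b_p\}$. For a positive probability vector $q$, put

$$S_i(y)=r_iy+q_ib_i,\qquad Y_q=\sum_{n\ge1}r_{i_1}\cdots r_{i_{n-1}}q_{i_n}b_{i_n}.$$

For $\omega=i_1\cdots i_n$, write $S_\omega=S_{i_1}\circ\cdots\circ S_{i_n}$, and let $R(\omega)$ be its ratio. The nested simplices $S_{i_1\cdots i_n}D$ shrink to $Y_q$. Let $\Lambda_q:\mathbb R^d\to\mathbb R^p$ be the affine map with $\Lambda_qb_i=e^i/q_i$.

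Given a regular point $\bar z$, take $a>0$ and a small closed ball $\mathcal B$ about $\bar z$ on which $F$ is $C^2$ and $\nabla F\in\Delta_a$. Call $z$ *admissible* if $F(z)>0$ and the ball of radius $F(z)/a$ about $z$ lies in $\mathcal B$.

**Proposition 2.2.** *Start (2.1) at an admissible point $z_0$, and put $q=\nabla F(z_0)$. Then every $z_n$ is admissible, $at_n\le t_{n+1}\le(1-a)t_n$, and, uniformly in $z_0$ and the word,*

$$z_\infty=z_0-t_0\Lambda_q(Y_q)+O(t_0^2).\tag{2.3}$$

*Moreover, every branch of the algorithm that converges to $\bar z$ reaches an admissible point.*

*Proof.* By the mean value theorem, $t_{n+1}/t_n=1-\partial_{i_{n+1}}F(z')\in[a,1-a]$ for some $z'$ between $z_n$ and $z_{n+1}$. Hence the balls of radius $t_n/a$ about $z_n$ are nested. Each ratio differs from $r_{i_{n+1}}$ by $O(t_0)$, so

$$|t_n/t_0-r_{i_1}\cdots r_{i_n}|\le Ct_0\,n(1-a)^{n-1}.$$

Summing gives (2.3).

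For the last assertion, it suffices to show that $t_n$ never vanishes. At the root, $t_0>0$. If $n$ is the first index with $t_n=0$, then $z_n=\bar z$, and $F$ also vanishes at $\bar z-t_{n-1}(\mathbf 1-e^{i_n})$. This is impossible, since $F$ is nondecreasing and $\nabla F(\bar z)\gg0$. □

### 2.2. Convergence and Singularity

**Theorem 2.3.** *The empirical distribution of the points output in the first $n$ rounds converges weakly to a probability measure $\mu$ on $G_{WE}$. Its support contains every regular point.*

*Proof.* Along each branch, $u_n=e^{z_n}$ decreases to some $u_\infty$ with $N(u_\infty)\ge1$. Almost surely every letter occurs infinitely often. Then $N(u_\infty)>1$ would force $u_\infty=0$, so $N(u_\infty)=1$.

The empirical distribution of round $n+1$ is the law of $y^M-u_n/N(u_n)$. It therefore converges to the law $\mu$ of $y^M-u_\infty$. The cumulative distributions have the same limit.

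Let $\bar z$ be regular. The root satisfies $z_0\ge\bar z$. If $z_n\ge\bar z$, then $\bar z\gg z_n-t_n\mathbf 1$ is impossible, because $F$ vanishes at both points. So some letter keeps $z_{n+1}\ge\bar z$. Along the resulting branch $\sum t_n<\infty$, and

$$0=F(z_\infty)\ge\langle\nabla F(\bar z),z_\infty-\bar z\rangle.$$

Thus $z_\infty=\bar z$. By Proposition 2.2, every small ball about $\bar z$ contains all descendants of some vertex, and hence has positive mass. □

**Theorem 2.4.** *The restriction of $\mu$ to $G_{WE}\setminus G_+$ is singular. If $p=2$, then $\mu$ is singular.*

*Proof.* The nonsmooth points form a null set. So do the smooth points with equality in (1.2). To see this, fix the support $J$ of $q$, where necessarily $|J|\ge2$. The weights giving equality form a level set of a strictly concave function on a simplex, so they have dimension at most $|J|-2$. On bounded sets where $\min_{j\in J}q_j$ is bounded below, (2.2) makes $(z_j)_{j\in J}$ a Lipschitz function of $q$. The points in question therefore have Hausdorff dimension at most $p-2$.

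Now consider a branch with letter frequencies $1/p$ that converges to a smooth point with $\prod r_j<p^{-p/d}$. Subgradients at nearby points converge to $q$, so $t_{n+1}\le(r_{i_{n+1}}+o(1))t_n$. Consequently,

$$\limsup t_n^{1/n}\le\Bigl(\prod r_j\Bigr)^{1/p}<p^{-1/d}.$$

For some rational $\rho<p^{-1/d}$ and all large $n$, the limit is thus within $\rho^n$ of one of the $p^n$ vertices of depth $n$. Since $\sum p^n\rho^{nd}<\infty$, such limits form a null set.

Finally, for $p=2$ condition (1.2) reads $q_1q_2>1/4$, so $G_+$ is empty. □

For $p=2$, the mechanism is that of the classical singular functions obtained by unequal subdivision [7].

*Remark 2.5.* With the printed formula of [1], the recursion is $z_{n+1}=z_n-t_n(\mathbf 1-e^{i_{n+1}})$. The convergence proof is unchanged. At a smooth limit we now have $t_{n+1}\le(q_{i_{n+1}}+o(1))t_n$. For $p\ge3$, $(\prod q_j)^{1/p}\le1/p<p^{-1/d}$. The covering argument above shows that this version has a singular limit for every problem.

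## 3. The Absolutely Continuous Part

Assume from now on that $p\ge3$. Following Shmerkin [8], we convolve a measure of nearly full dimension with a measure having Fourier decay. To obtain a convolution despite unequal ratios, we condition on letter counts, as in [9, 10].

### 3.1. Generic Weights

The first estimate is in the spirit of the decay conditions of [11]. Derivatives in $q$ are taken in orthonormal coordinates on the hyperplane $\sum q_j=1$.

**Proposition 3.1.** *If $\mathcal B$ is small enough, there is $\beta>0$ with the following property. Start at an admissible $z_0$, and put $Q=\nabla F(z_\infty)$. For every $C^2$ function $g$ on $\Delta_a$ and $0<s\le1$,*

$$\mathbb P\bigl(|g(Q)|\le s^3,\ |\nabla g(Q)|\ge s\bigr)\le Cs^{3\beta},\tag{3.1}$$

*where $C$ depends only on $\mathcal B$, $z_0$, and a bound for the second derivatives of $g$. In particular,*

$$\mathbb P(Q\in E)\le C(\operatorname{diam}E)^\beta\quad\text{for all Borel sets }E.\tag{3.2}$$

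*Proof.* By (2.2), $\nabla^2F(\bar z)$ maps the tangent space of $\Gamma$ injectively, hence bijectively, to $\mathbf 1^\perp$. So the points $\zeta_i=\nabla^2F(\bar z)e^i/q_i(\bar z)$ affinely span $\mathbf 1^\perp$. Choose $c_0>0$ such that every unit vector $\xi\perp\mathbf 1$ satisfies $\langle\xi,\zeta_i-\zeta_j\rangle\ge3c_0$ for some $i,j$.

By (2.3), we can take $m$ large and $\mathcal B$ small so that

$$|Q-\nabla F(z_n)+t_n\zeta_i|\le c_0t_n$$

whenever the $m$ letters following time $n$ all equal $i$.

Let $s$ be small, suppose that $s^{7/4}\le t_n\le s^{5/4}$, and put $q=\nabla F(z_n)$. If $|\nabla g(q)|<s/2$, no continuation realizes the event in (3.1). Otherwise, choose $i,j$ for the direction of $\nabla g(q)$. Continuations beginning with $i^m$ and with $j^m$ give values of $g(Q)$ that differ by at least

$$c_0st_n/2-Ct_n^2>2s^3.$$

In either case, some choice of the next $m$ letters excludes the event.

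Start from the first time that $t_n\le s^{5/4}$. Since $t_{n+1}\ge at_n$, this argument applies at no fewer than $\log(1/s)/(2m\log(1/a))-1$ successive times spaced $m$ apart. Each contributes a factor $1-p^{-m}$, which proves (3.1). For (3.2), take $g$ affine, with unit gradient, vanishing at a point of $E$. □

All balls $\mathcal B$ below are taken this small.

For a finite word $\omega$, regard $P_\omega(q)=S_\omega(0)$ as a polynomial map on the complex hyperplane $\sum q_j=1$. We will evaluate it outside the probability simplex, at

$$q^*=(1,\dots,1,1-d),\qquad\text{where } r=(0,\dots,0,d).$$

If $\omega$ begins with $J$ copies of the letter $p$ followed by $\iota\ne p$, then

$$P_\omega(q^*)=d^Jb_\iota.\tag{3.3}$$

If all its letters equal $p$, then $P_\omega=0$.

The real simplex $\{r\ge0,\ \sum r_j=d\}$ contains the parameter $q^*$ and all probability vectors $q$. On it, $\prod r_j\le(d/p)^p<1$. Fix a bounded convex complex neighborhood $\Omega$ of this simplex with $\sup_\Omega\prod|r_j|<1$.

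Call $\omega$ *$K$-bounded* if $\sup_\Omega|P_\omega|\le K$. By the law of large numbers, $\sup_\Omega|r_{i_1}\cdots r_{i_n}|$ almost surely decays exponentially. Therefore the probability that a word of a given length is $K$-bounded tends to $1$ as $K\to\infty$, uniformly in the length.

Form all matrices whose columns are differences $P_\omega-P_{\omega'}$ of $K$-bounded words of length at most $n$. Let $\mathcal M(K,n)$ be the set of their minors that do not vanish at $q^*$. A positive probability vector $q$ is *generic* if, for every integer $K$, there is $C$ such that

$$|g(q)|\ge e^{-Cn}\quad\text{for all large $n$ and all }g\in\mathcal M(K,n).\tag{3.4}$$

**Proposition 3.2.** *From any admissible starting point, $Q$ is almost surely generic.*

*Proof.* Fix $K$. The minors in $\bigcup_n\mathcal M(K,n)$ are uniformly bounded on $\Omega$. By (3.3), their values at $q^*$ are nonzero integers. Hence there are $l$ and $c$ such that, at every point of $\Delta_a$, each of them has a partial derivative of order at most $l$ with modulus at least $c$. Otherwise, Montel's theorem would give a nonzero holomorphic function on $\Omega$ vanishing to infinite order at a point.

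Suppose $|g(Q)|\le\delta$, with $\delta$ small. Let $j\in\{1,\dots,l\}$ be the least order at which some derivative of $g$ at $Q$ exceeds $s=\delta^{3^{-j}}$ in modulus. Then some derivative of order $j-1$ realizes the event in (3.1). Cauchy's estimates bound its second derivatives. Thus $\mathbb P(|g(Q)|\le\delta)\le C\delta^c$, uniformly in $g$.

Since $\mathcal M(K,n)$ has at most exponentially many elements, the Borel–Cantelli lemma gives (3.4). □

The next proposition controls all projections simultaneously. Determinants of near-overlaps are used in a related way by Rapaport and Varjú [12]. We write $H$ for Shannon entropy, $I$ for mutual information, and $[y]_s$ for the cube containing $y$ in a grid of mesh $e^{-s}$. Let $\pi_V$ be the orthogonal projection with kernel $V$.

**Proposition 3.3.** *Let $q$ be generic, let $V\subset\mathbb R^d$ have codimension $k\ge1$, and let $\varepsilon>0$. There is $C'$ such that, for all large $n$,*

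$$H\bigl([\pi_VP_{i_1\cdots i_n}(q)]_{C'n}\bigr)\ge n\Bigl(\frac kd\log p-\varepsilon\Bigr).$$

*Proof. Step 1.* For a random infinite word, define $Y^*=d^Jb_\iota$ as in (3.3). The variables $J$ and $\iota$ are independent, $J$ is geometric, and $\iota$ is uniform on $\{1,\dots,d\}$. Since $d\ge2$,

$$h:=H(Y^*)=H(J)+\log d=\frac pd\log p.$$

Let $\bar Y$ be the image of $Y^*$ in any $k$-dimensional quotient of $\mathbb R^d$. Suppose $n_0$ of the vectors $b_1,\dots,b_d$ have image zero. Group the others by the line that their image spans. The group sizes are $n_1,\dots,n_l$, with $l\ge k$. Since $\bar Y$ determines the group of $\iota$,

$$H(\bar Y)=I(\bar Y;\iota)+H(\bar Y\mid\iota)\ge\log d-\frac1d\sum_{j=0}^ln_j\log n_j+\frac{d-n_0}{d}H(J).$$

We have $n_0\log n_0+n_0H(J)\le n_0h$. Convexity on $[1,p]$ gives $n_j\log n_j\le(n_j-1)h$ for $j\ge1$. Hence $H(\bar Y)\ge kh/d$.

Given $i_1\neq p$, the variable $\bar Y$ is determined by $i_1$. Given $i_1=p$, it is distributed as $d\bar Y$. Therefore

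$$I(\bar Y;i_1)=\frac dpH(\bar Y)\ge\frac kd\log p.\tag{3.5}$$

*Step 2.* Fix a large $K$, with $C$ as in (3.4). Consider the pairs of $K$-bounded words of length at most $n$ satisfying

$$|\pi_V(P_\omega(q)-P_{\omega'}(q))|\le e^{-(C+1)n}.\tag{3.6}$$

For any $d-k+1$ such differences, all minors of order $d-k+1$ are $O(e^{-(C+1)n})$ at $q$. For large $n$, (3.4) forces these minors to vanish at $q^*$. So all the vectors $P_\omega(q^*)-P_{\omega'}(q^*)$ lie in one subspace $V_n$ of codimension $k$.

*Step 3.* Put $C'=C+2-\log\min_i r_i$ and $\Xi=[\pi_VP_{i_1\cdots i_n}(q)]_{C'n}$. Let $Y_j^*$ be $Y^*$ computed from $i_ji_{j+1}\cdots$, and let $\bar Y_j$ be its class modulo $V_n$. Let $E_j$ be the event that $i_j\cdots i_n$ is $K$-bounded and contains a letter other than $p$.

Two outcomes in $E_j$ with the same $(\Xi,i_1,\dots,i_{j-1})$ have suffixes satisfying (3.6). They therefore have the same $\bar Y_j$. It follows that

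$$H(\bar Y_j\mid\Xi,i_1,\dots,i_{j-1})\le H(1_{E_j})+\mathbb P(E_j^c)\,H(Y_j^*\mid E_j^c).$$

Since $H(Y^*)<\infty$, dominated convergence shows that the right side tends to zero with $\mathbb P(E_j^c)$. For $K$ and $n$ large, it is at most $\varepsilon/2$ whenever $j\le n-\sqrt n$. The pair $(\bar Y_j,i_j)$ is independent of the earlier letters. For these $j$, (3.5) thus gives

$$I(\Xi;i_j\mid i_1,\dots,i_{j-1})\ge\frac kd\log p-\frac\varepsilon2.$$

Sum over $j$ and use the chain rule. □

### 3.2. Nearly Full Dimension

We use three published results. Let $\theta$ be the self-similar measure of finitely many contracting homotheties of a Euclidean space $\mathcal E$, chosen with positive probabilities. Let $\Phi_n$ be the random $n$-fold composition, and let $\chi_0$ be the mean of minus the logarithm of the ratio.

- **(A)** For $\theta$-almost every $y$, the quotient $\log\theta(B(y,s))/\log s$ tends to a constant $\dim\theta$ as $s\to0$ (Feng and Hu [13]).
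- **(B)** For every subspace $V$, almost all conditional measures of $\theta$ on translates of $V$ have dimension $\dim\theta-\dim\pi_V\theta$ (Falconer and Jin [14]).
- **(C)** Suppose that the support of $\theta$ affinely spans $\mathcal E$ and that $\dim\theta<\dim\mathcal E$. Then either the dimension in (B) equals $\dim V$ for some $V\ne0$, or
$$\limsup_n \tfrac1nH([\Phi_n(0)]_{Cn})\le\chi_0\dim\theta\quad\text{for every }C$$
(Hochman [15, Theorem 1.5], together with the entropy limit preceding it).

Cut a word into *blocks* of length $L\ge4$. The *label* of a block records its last two letters, in order, and the number of occurrences of each letter before them. Number the labels $1,\dots,T$, where $T\le p^2L^p$. Let $\tau=(\tau_1,\tau_2,\dots)$ be the label sequence. The ratio $R_m$ of the first $m$ blocks depends only on $\tau$ and $q$. We encode the labels in an extra coordinate,

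$$Z=\sum_{m\ge1}R_{m-1}\tau_m,\qquad R_0=1.$$

Put $\chi=-\frac1p\sum\log r_i$. Condition (1.2) says precisely that $d\chi<\log p$.

**Proposition 3.4.** *If $q$ is generic and $d\chi<\log p$, then for all large $L$ the law $\theta$ of $(Y_q,Z)$ has dimension $d+s_L$, where $s_L=H(\tau_1)/(L\chi)$.*

*Proof.* For large $L$, every block ratio is less than $1/(T+1)$. The maps defining $Z$ then send $[0,T+1]$ to disjoint subintervals, so the law of $Z$ has dimension $s_L$. Its support has dimension $O(L^{-1}\log L)$. Take $L$ so large that this is less than both $1$ and $\log p/(d\chi)-1$.

The measure $\theta$ is self-similar. Its support affinely spans $\mathbb R^{d+1}$, because $Z$ is nonconstant and interchanging initial letters $i,p$ changes $(Y_q,Z)$ by $\pm(q_iq_pb_i,0)$.

Let $\theta_V$ be the law of $(\pi_VY_q,Z)$. Choose $V\subset\mathbb R^d$ of maximal dimension subject to

$$\dim\theta=\dim V+\dim\theta_V.$$

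The zero subspace satisfies this equation. We must show that $V=\mathbb R^d$. Suppose that its codimension is $k\ge1$. Then $\dim\theta_V\le k+s_L<k+1$, so (C) applies to $\theta_V$.

In the first alternative, the subspace supplied by (C) lies in $V^\perp\times\{0\}$, since the support of $Z$ has dimension less than one. By (B), adding it to $V$ contradicts maximality.

In the second alternative, Proposition 3.3 gives $\frac kd\log p\le\chi(k+s_L)$. This contradicts the choice of $L$. □

Fix such a parameter $q^0\in\Delta_a$ and such an $L$. Let $\nu_q^\tau$ be the conditional law of $Y_q$ given $\tau$.

**Proposition 3.5.** *For every $\varepsilon>0$ there is a neighborhood $U$ of $q^0$ in $\Delta_a$ with the following property. For $q\in U$ and $0<\sigma<1$, one can write $\nu_q^\tau=\nu^{\rm g}+\nu^{\rm b}$, with nonnegative summands satisfying*

$$\sup_y\nu^{\rm g}(B(y,\sigma))\le C\sigma^{d-\varepsilon},\qquad \mathbb E_\tau\,\nu^{\rm b}(\mathbb R^d)\le C\sigma^c.$$

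*The constants do not depend on $q$, $\sigma$, or $\tau$.*

*Proof.* Let $\omega$ be a word of $m$ blocks. Among the words $\omega'$ with the same labels, let $W(\omega)$ be the proportion for which $S_{\omega'}D$ meets $S_\omega D$ at the parameter $q^0$. If $\omega$ is the initial part of the random word, then at $q^0$,

$$\theta\bigl(B((Y_{q^0},Z),CR_m)\bigr)\ge\mathbb P(\tau_1,\dots,\tau_m)\,W(\omega).$$

By (A), Proposition 3.4, and the law of large numbers, $\limsup m^{-1}\log(W(\omega)/R(\omega)^d)\le0$ almost surely. These variables are bounded. Given $\varepsilon'>0$, we can therefore fix $m$ with

$$\mathbb E\log\bigl(W(\omega)/R(\omega)^d\bigr)<\varepsilon'm.\tag{3.7}$$

Keep $W$ fixed. Choose $U$ so that (3.7) persists, and so that simplices $S_\omega D$ of this level that are disjoint at $q^0$ remain disjoint.

For $q\in U$, cut the random word into pieces $\omega_1,\omega_2,\dots$ of $m$ blocks. Let $n$ be the first index with $R:=R(\omega_1\cdots\omega_n)\le\sigma$. Both $n$ and $R$ are determined by $\tau$. Call the word *good* if

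$$\prod_{j\le n}W(\omega_j)\le e^{2\varepsilon'mn}R^d.$$

Let $\nu^{\rm g}$ and $\nu^{\rm b}$ be the contributions of the good words and the remaining words. Hoeffding's inequality, summed over the possible $n\ge c\log(1/\sigma)$, gives the bound for $\nu^{\rm b}$. With $\varepsilon'=-\frac12\varepsilon L\log(1-a)$, we also have $e^{2\varepsilon'mn}\le C\sigma^{-\varepsilon}$.

For fixed $\tau$ and $y$, we claim that

$$\sum_{y\in S_{\omega_1\cdots\omega_n}D}\ \prod_{j\le n}\frac{\mathbb P(\omega_j\mid\tau)}{W(\omega_j)}\le1.$$

Fix the first $n-1$ pieces. The possible last pieces have pairwise intersecting simplices. So each has $W$ at least their total conditional probability, and the sum over the last piece is at most one. The claim follows by induction, since the simplices are nested.

Consequently, given $\tau$, the probability that the word is good and its simplex contains $y$ is at most $C\sigma^{-\varepsilon}R^d$. Integrate over $y\in B(y_0,3\sigma)$. Each simplex has volume $R^d/d!$, and lies in this ball if it meets $B(y_0,\sigma)$. This proves the bound for $\nu^{\rm g}$. □

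### 3.3. Fourier Decay

We have $S_iS_j-S_jS_i=q_iq_j(b_i-b_j)$. Hence reversing the last two letters $i,j$ of block $m$ translates $Y_q$ by

$$R_m\frac{q_iq_j}{r_ir_j}(b_j-b_i).$$

These translations depend only on $q$ and $\tau$, and they add over blocks. Perform the reversals independently with probability $1/2$, and let $\kappa_q^\tau$ be the law of the total translation. The law of the word is unchanged, so

$$\operatorname{law}(Y_q)=\mathbb E_\tau\,(\nu_q^\tau*\kappa_q^\tau).\tag{3.8}$$

The next proof adapts the Erdős–Kahane argument (see [16], and [10] for random ratios). Fourier transforms use the kernel $e^{-2\pi\mathrm i\langle\xi,y\rangle}$.

**Proposition 3.6.** *There is $\gamma\in(0,1/2]$, depending only on $p,a,L,\beta$, with the following property. Let $0<\sigma<1$, and let $q\in\Delta_a$ be random, independent of $\tau$, with*

$$\mathbb P(q\in E)\le C_0(\operatorname{diam}E+\sigma)^\beta\quad\text{for all Borel sets }E.\tag{3.9}$$

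*Then, with probability at least $1-C\sigma^c$,*

$$|\widehat{\kappa_q^\tau}(\xi)|\le\sigma^\gamma\quad\text{whenever }\sigma^{-1/2}\le|\xi|\le\sigma^{-2}.\tag{3.10}$$

*Here $C,c$ depend only on $p,a,L,\beta,C_0$.*

*Proof.* We will choose $\eta\le1/8$ small, then an integer $\ell$ large, then $\delta\le1/4$, and finally $\gamma$. We may assume that $\sigma$ is small. Block ratios lie in $[a^L,\rho]$, where $\rho=(1-a)^L$. Put

$$n=\left\lfloor\frac{\log(1/\sigma)}{3\ell L\log(1/a)}\right\rfloor.$$

*Step 1.* Suppose that $(q,\xi)$ violates (3.10). Choose $i\le d$ with $|\xi_i|\ge|\xi|/d$, and set $A_m=|\xi_i|R_mq_iq_p/(r_ir_p)$. Every block $m$ ending in $ip$ contributes the factor $|\cos\pi A_m|$ to $|\widehat{\kappa_q^\tau}(\xi)|$.

Let $m_0$ be the last index with $A_{m_0}\ge1$. Then $n\ell\le m_0\le C\log(1/\sigma)$. For $1\le k\le n$, *window* $k$ consists of the blocks $m_0-k\ell<m\le m_0-(k-1)\ell$.

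Call a window *rich* if it contains a run of $p+1$ consecutive blocks ending in $ip$, the last $p$ of which are the words

$$1^{L-2}ip,\ \dots,\ p^{L-2}ip.$$

Mark the first such run. A given window is rich with probability tending to one as $\ell\to\infty$. By Hoeffding's inequality, outside a set of $\tau$ of probability $C\sigma^c$, at most $\eta n$ windows fail to be rich, simultaneously for all possible $(i,m_0)$. Fix such a $\tau$.

Call a rich window *resonant* if all $p+1$ numbers $A_m$ on its marked run are within $\delta$ of integers. Choose $\gamma$ so that $(\cos\pi\delta)^{\eta n}\le\sigma^\gamma$ for all small $\sigma$. A violating pair then has at least $(1-2\eta)n$ resonant windows. Its *record* consists of $i$, $m_0$, the set of resonant windows, and the nearest integers on their runs.

*Step 2.* Compare two violating pairs with the same $(i,m_0)$, both resonant in window $k$, with the same integers there. Let $A\ge1$ be the smallest $A_m$ on that run for the first pair. Along the run, $|\log(A_m/A_m')|\le4\delta/A$.

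The successive ratios on the run are $r_j^{L-2}r_ir_p$, $j=1,\dots,p$. Their exponent vectors are linearly independent, so

$$|\log(r_j/r_j')|\le C\delta/A\qquad(j=1,\dots,p).\tag{3.11}$$

An index $m$ in window $k+g$, $g\ge1$, is within $2g\ell$ blocks of every index of the run. Thus

$$A_m,A_m'\le2Aa^{-2g\ell L},\qquad|\log(A_m/A_m')|\le Cg\ell\delta/A.$$

Hence $|A_m-A_m'|\le\delta\Theta^{g\ell}$, for a large constant $\Theta$ depending only on $p,a,L$.

Take $\delta=\Theta^{-\ell}/4$. If the next resonant window is $k+1$, its integers are determined by those of window $k$. If it is $k+g$ with $g\ge2$, they have at most $\Theta^{(p+1)g\ell}$ possibilities. The same bound holds for the first resonant window when its number is $g$, because $A_m\le a^{-g\ell L}$ there.

*Step 3.* A jump $g\ge2$ skips at least $g/2$ nonresonant windows. So these jumps sum to at most $4\eta n$, and the number of records is at most

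$$C\log(1/\sigma)\,2^n\,\Theta^{4(p+1)\eta n\ell}.$$

In the last resonant window, $A\ge\rho^{-n\ell/2}$. By (3.11), each record confines $q$ to a set of diameter at most $C\rho^{n\ell/2}$. Also $\rho^{n\ell/2}\ge\sigma$. By (3.9), the probability of a violation is at most

$$C\log(1/\sigma)\Bigl(2^{1/\ell}\,\Theta^{4(p+1)\eta}\,\rho^{\beta/2}\Bigr)^{n\ell}.$$

Taking $\eta$ small and then $\ell$ large makes the bracket less than one. □

### 3.4. Absolute Continuity

**Theorem 3.7.** *The restriction of $\mu$ to the set of regular points of $G_+$ is absolutely continuous.*

*Proof.* Let $\bar z$ be a regular point satisfying (1.2) whose weight vector $q^0$ is generic. Choose in turn:

1. $\mathcal B,a,\beta$ as in Proposition 3.1;
2. $L$ as in Proposition 3.4;
3. $\gamma$ as in Proposition 3.6;
4. $U$ as in Proposition 3.5, with $\varepsilon=\gamma$.

Shrink $\mathcal B$ so that $\nabla F(\mathcal B)\subset U$. The same $a$ and $\beta$ remain valid. We first show that, from any admissible $z_0$, the law of $z_\infty$ is absolutely continuous.

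Let $\Pi:\mathbb R^p\to\mathbb R^d$ be linear with kernel $\mathbb R\mathbf 1$. It is bi-Lipschitz on $\Gamma$, so it suffices to treat the law $\lambda$ of $\Pi z_\infty$. Take a smooth compactly supported probability density $\phi$ on $\mathbb R^d$. Put $\phi_s=s^{-d}\phi(\cdot/s)$ and

$$\psi_s=\phi_s*\phi_s-\phi_{2s}*\phi_{2s}=(\phi_s+\phi_{2s})*(\phi_s-\phi_{2s}).$$

For small $\sigma$, stop at the first $n$ with $t_n\le\sigma^3$, and put $q=\nabla F(z_n)$. Then $t_n\ge a\sigma^3$ and $|q-Q|\le C\sigma^3$. So (3.2) implies (3.9). Define $Y_q$ and $\tau$ from the remaining letters, which are independent of $z_n$.

Conditionally on $z_n$, (2.3) gives

$$\Pi z_\infty=\text{constant}+\sigma^3\Psi Y_q+O(\sigma^6),$$

where the linear map $\Psi$ and its inverse are uniformly bounded. Translating $\psi_{\sigma^4}$ by $O(\sigma^6)$ changes it by $O(\sigma^2)$ in $L^1$. Rescaling and using (3.8), we obtain

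$$\|\lambda*\psi_{\sigma^4}\|_1\le C\sigma^2+\mathbb E\,\|\Psi\nu_q^\tau*\Psi\kappa_q^\tau*\psi_\sigma\|_1.\tag{3.12}$$

The part $\nu^{\rm b}$, and the event that (3.10) fails, contribute at most $C\sigma^c$ to the expectation.

For the rest, Proposition 3.5 bounds $\Psi\nu^{\rm g}*(\phi_\sigma+\phi_{2\sigma})$ pointwise by $C\sigma^{-\gamma}$. Its integral is at most two, so its $L^2$ norm is at most $C\sigma^{-\gamma/2}$. Moreover,

$$|\widehat{\kappa_q^\tau}(\Psi^{\mathsf T}\xi)|\,|\widehat\phi(\sigma\xi)-\widehat\phi(2\sigma\xi)|\le C\sigma^\gamma\quad\text{for all }\xi.$$

This follows from (3.10) when $\Psi^{\mathsf T}\xi$ is in the stated range. Outside that range, the second factor is $O(\sigma^{1/2})$.

Plancherel's theorem now gives

$$\|\Psi\nu^{\rm g}*\Psi\kappa_q^\tau*\psi_\sigma\|_2\le C\sigma^{\gamma/2}.$$

The supports are uniformly bounded, so the same estimate holds in $L^1$. By (3.12), $\|\lambda*\psi_s\|_1\le Cs^c$. The functions $\lambda*\phi_{2^{-k}}*\phi_{2^{-k}}$ therefore form a Cauchy sequence in $L^1$. They converge weakly to $\lambda$, which consequently has a density.

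We return to the whole algorithm, which has countably many vertices. By Propositions 2.2 and 3.2, almost every branch with a regular limit has generic limiting weights. If that limit also satisfies (1.2), the argument above and Proposition 2.2 show that the branch passes through a vertex whose limit law is absolutely continuous. Summing over these vertices, we see that every null set of regular points of $G_+$ has $\mu$-measure zero. □

### 3.5. Examples

*Example 3.8.* Let $y^*$ maximize $\prod_j(y^M_j-y_j)$ over $G$, and suppose that $y^*$ is regular. The optimality condition gives $q(y^*)=\mathbf 1/p$. For $p\ge3$ we have $(1-1/p)^{p-1}>1/e>1/p$, so (1.2) holds near $y^*$. Thus $\mu$ has a nonzero density on a neighborhood of $y^*$. By contrast, the biobjective test problem of [1, Section 2.3] has a singular limit for every choice of $y^M$.

*Example 3.9.* For a linear problem, the efficient set of $G$ consists, up to a null set, of relative interiors of facets with positive normals. Theorems 2.4 and 3.7 therefore give the full Lebesgue decomposition of $\mu$ on it.

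Take $f(x)=x$, $X=\{x\in[0,1]^3:x_1+x_2+x_3=2\}$, and $y^M=(1.1,1.1,1.1)$. The efficient set is the triangle $X$. In its relative interior, (1.2) becomes

$$(y_1+0.2)(y_2+0.2)(y_3+0.2)>1.3^3/3^{3/2}\approx0.423.$$

The left side is about $0.651$ at the center and equals $0.288$ at the corners. So $\mu$ charges every relatively open part of the triangle. It has a density in the central region and is singular in the three corner regions.

## 4. Conclusion

For the cutting algorithm with formula (1.1), inequality (1.2) separates the absolutely continuous and singular parts of the limit distribution on the regular part of the front. With two objectives, only the singular part exists. Then, for every $\varepsilon>0$, some relatively open set of length less than $\varepsilon$ eventually holds more than a proportion $1-\varepsilon$ of the output.

The closest earlier results concern fractal measures. Absolute continuity for almost every parameter is proved in [10] for inhomogeneous self-similar measures on the line, in [17] for fat Sierpiński carpets in certain parameter ranges, and in [18] for classes of homogeneous systems in higher dimensions. Explicit inhomogeneous examples appear in [19], and nonlinearity is used in [20] to obtain densities for convolutions and projections.

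These results do not cover $\mu$, whose contraction ratios vary with position and which need not be of pure type. Its local models have unequal ratios, and their linear parts preserve every subspace. Hochman [15] notes the lack of a general method for excluding the subspace alternative in (C). For the present family, Proposition 3.3 overcomes it by continuation to the integer parameter $q^*$.

We have not determined the type of $\mu$ on the nonregular points of $G_+$. We have also not treated variants that discard improper vertices.
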